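# A short proof that Gaussian random projection preserves principal angles

Claude

*Autonomous unpublished manuscript*

This note gives a self-contained proof of the principal angle preserving property of Jiao, Shen, Li and Gu [1, Theorem 1]. It uses the Courant–Fischer formula, the ratio of the volumes of two balls, and one scalar Gaussian integral.

**Definition 1.** (Standard Gaussian Random Matrix) A matrix with $n$ rows is called standard Gaussian if its entries are independent $\mathcal N(0,1/n)$ variables.

Let $\theta_1\le\cdots\le\theta_{d_1}$ be the principal angles between two subspaces of dimensions $d_1\le d_2$, and let $\psi_1\le\cdots\le\psi_{d_1}$ be those between their images in $\mathbb R^n$. The estimate of $\sin^2\psi_k$ proposed in [1] is

$$\overline{\sin^2\psi_k}:=\left(1-\frac{d_2}{n}\right)\sin^2\theta_k. \tag{1}$$

**Theorem 1.** Fix subspaces $\mathcal X_1,\mathcal X_2\subset\mathbb R^N$ of dimensions $1\le d_1\le d_2$. Let $\mathbf\Phi\in\mathbb R^{n\times N}$ be standard Gaussian, and put $\mathcal Y_l:=\mathbf\Phi\mathcal X_l$, $l=1,2$. Given $0<\varepsilon\le1$, set $c_2:=\varepsilon^2/1024$ and $c_1:=3/c_2$. If $n\ge c_1d_2$, then with probability at least $1-\mathrm e^{-c_2n}$,

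$$\left|\sin^2\psi_k-\overline{\sin^2\psi_k}\right|\le\varepsilon\sin^2\theta_k\qquad\text{for all }1\le k\le d_1. \tag{2}$$

For $\varepsilon>1$ the constants for $\varepsilon=1$ apply, so this is the full statement of [1].

The proof in [1] passes through principal vectors, column-normalized Gaussian matrices, and the case $d_1=1$, which is imported from [2]. Its extension to Johnson–Lindenstrauss matrices in [3] also brackets $\psi_k$ by means of principal vectors. Two other works are closer to this note. Xu, Li and Gu [4] introduced the plan of using only near-isometry on $\mathcal X_1+\mathcal X_2$, and carried it out for $\sum_k\sin^2\theta_k$. Alber, Bachmayr, Scheichl and Yang [5, Proposition 5.7] showed, for $d_1=d_2$, that an isomorphism changes each sine by a factor of at most its condition number. The shortest route to Theorem 1 that we can assemble from the literature extends [5] to $d_1<d_2$ and adds a bound on the extreme singular values of a Gaussian matrix. That bound is usually proved with a net, or with Gordon's inequality and Gaussian concentration [6].

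We keep the plan of [4] and shorten both of its steps. The intermediate statements, (6) and Lemma 1, are essentially known, and the simplification lies in their proofs.

- In the geometric step, each squared sine is written in terms of lengths alone. The comparison is then made term by term, without the Gram matrix square roots and projectors of [5], and for any $d_1\le d_2$.
- In the probabilistic step, $\mathbf\Phi$ is tested on a single random vector. There is no net to construct and count, no passage from a net to the sphere, and no union bound over directions.

Sections 2 and 3 contain the whole proof. Section 4 gives a refinement that is not needed for Theorem 1.

## 1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The ball in $\mathbb R^m$ with center $\mathbf c$ and radius $\rho$ is $B(\mathbf c,\rho)$. The columns of $\mathbf U_l$ form an orthonormal basis of $\mathcal X_l$. The principal angles lie in $[0,\pi/2]$, and their cosines are the singular values of $\mathbf U_2^{\mathrm T}\mathbf U_1$ [7].

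## 2 Main body of the proof of Theorem 1

The matrix $\mathbf I-\mathbf U_1^{\mathrm T}\mathbf U_2\mathbf U_2^{\mathrm T}\mathbf U_1$ has eigenvalues $\sin^2\theta_1\le\cdots\le\sin^2\theta_{d_1}$. Its quadratic form at $\mathbf b$ is the squared distance from $\mathbf U_1\mathbf b$ to $\mathcal X_2$. The Courant–Fischer formula therefore reads

$$\sin^2\theta_k=\min_{\substack{\mathcal S\subset\mathcal X_1\\ \dim\mathcal S=k}}\ \max_{\mathbf x\in\mathcal S\setminus\{\mathbf 0\}}\ \min_{\mathbf z\in\mathcal X_2}\ \frac{\|\mathbf x-\mathbf z\|^2}{\|\mathbf x\|^2}. \tag{3}$$

If $\mathbf\Phi$ is injective on $\mathcal X_1$ and on $\mathcal X_2$, it maps their vectors and subspaces bijectively onto those of $\mathcal Y_1$ and $\mathcal Y_2$. The same formula for $\mathcal Y_1,\mathcal Y_2$ then becomes

$$\sin^2\psi_k=\min_{\substack{\mathcal S\subset\mathcal X_1\\ \dim\mathcal S=k}}\ \max_{\mathbf x\in\mathcal S\setminus\{\mathbf 0\}}\ \min_{\mathbf z\in\mathcal X_2}\ \frac{\|\mathbf\Phi(\mathbf x-\mathbf z)\|^2}{\|\mathbf\Phi\mathbf x\|^2}. \tag{4}$$

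The variables in (3) and (4) range over the same sets, and both $\mathbf x$ and $\mathbf x-\mathbf z$ lie in $\mathcal X_1+\mathcal X_2$. So we only need to control lengths on this one subspace.

**Lemma 1.** (Lengths on a Subspace) Let $\mathbf\Phi\in\mathbb R^{n\times N}$ be standard Gaussian, let $\mathcal X\subset\mathbb R^N$ be a fixed subspace of dimension $m\ge1$, and let $0<\delta<1$. Except with probability at most $3^m\mathrm e^{-n\delta^2/32}$,

$$(1-\delta)\|\mathbf x\|^2\le\|\mathbf\Phi\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2\qquad\text{for all }\mathbf x\in\mathcal X. \tag{5}$$

*Proof.* See section 3. □

Take $\mathcal X:=\mathcal X_1+\mathcal X_2$ and $\delta:=\varepsilon/4$. Then $\delta^2/32=2c_2$ and $3^m\le9^{d_2}\le\mathrm e^{3d_2}\le\mathrm e^{c_2n}$, so (5) holds with probability at least $1-\mathrm e^{-c_2n}$. On this event $\mathbf\Phi$ is injective on $\mathcal X$, and comparing the fractions in (3) and (4) gives, for every $k$,

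$$\frac{1-\delta}{1+\delta}\,\sin^2\theta_k\le\sin^2\psi_k\le\frac{1+\delta}{1-\delta}\,\sin^2\theta_k. \tag{6}$$

Both factors in (6) are within $2\delta/(1-\delta)\le2\varepsilon/3$ of $1$. The factor in (1) is within $d_2/n\le c_2/3\le\varepsilon/3$ of $1$. The triangle inequality gives (2). □

## 3 Proof of Lemma 1

### 3.1 Reduction to One Random Vector

Let the columns of $\mathbf U$ be an orthonormal basis of $\mathcal X$, and put $\mathbf A:=\mathbf U^{\mathrm T}\mathbf\Phi^{\mathrm T}\mathbf\Phi\mathbf U-\mathbf I$. Then (5) says that $\|\mathbf A\|\le\delta$. Draw $\mathbf b$ uniformly from $B(\mathbf 0,3)\subset\mathbb R^m$, independently of $\mathbf\Phi$, and define

$$Z:=\frac{\mathbf b^{\mathrm T}\mathbf A\mathbf b}{\|\mathbf b\|^2}=\frac{\|\mathbf\Phi\mathbf U\mathbf b\|^2}{\|\mathbf b\|^2}-1.$$

The lemma follows from the two inequalities

$$\mathbb P\left(|Z|>\delta/2\right)\ge2\cdot3^{-m}\,\mathbb P\left(\|\mathbf A\|>\delta\right), \tag{7}$$

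$$\mathbb P\left(|Z|>\delta/2\right)\le2\,\mathrm e^{-n\delta^2/32}. \tag{8}$$

We prove (7) by fixing $\mathbf\Phi$, and (8) by fixing $\mathbf b$.

### 3.2 Proof of (7)

Fix $\mathbf\Phi$, and let $\mathbf v$ be a unit eigenvector of the symmetric matrix $\mathbf A$ whose eigenvalue has modulus $\|\mathbf A\|$. The balls $B(\pm2\mathbf v,1)$ are disjoint and contained in $B(\mathbf 0,3)$, so $\mathbf b$ falls in one of them with probability $2\cdot3^{-m}$.

Each ball has radius $1$ and center at distance $2$ from the origin. Hence, when $\mathbf b$ falls in one of them, the angle $\alpha$ between $\mathbf b$ and $\mathbf v$ satisfies $\sin\alpha\le1/2$. Split $\mathbf b$ into its components along $\mathbf v$ and orthogonal to $\mathbf v$. The cross term in $\mathbf b^{\mathrm T}\mathbf A\mathbf b$ vanishes because $\mathbf v$ is an eigenvector, and so

$$|Z|\ge\|\mathbf A\|\cos^2\alpha-\|\mathbf A\|\sin^2\alpha\ge\tfrac12\|\mathbf A\|.$$

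Integrating over the matrices $\mathbf\Phi$ with $\|\mathbf A\|>\delta$ gives (7).

### 3.3 Proof of (8)

Fix $\mathbf b\ne\mathbf 0$. Then $nZ=\sum_{i=1}^n(g_i^2-1)$, where the coordinates $g_i$ of $\sqrt n\,\mathbf\Phi\mathbf U\mathbf b/\|\mathbf b\|$ are independent $\mathcal N(0,1)$ variables. For $|s|\le1/4$,

$$\ln\mathbb E\,\mathrm e^{s(g_i^2-1)}=-s-\tfrac12\ln(1-2s)=\sum_{j\ge2}\frac{(2s)^j}{2j}\le\frac{s^2}{1-2|s|}\le2s^2.$$

By Markov's inequality with $s=\pm\delta/8$, each of the events $\pm Z>\delta/2$ has probability at most $\mathrm e^{n\delta^2/32-n\delta^2/16}=\mathrm e^{-n\delta^2/32}$. Adding the two bounds and averaging over $\mathbf b$ gives (8). This completes the proofs of Lemma 1 and Theorem 1. □

The calculation in section 3.3 is the usual Chernoff bound, as in [8]. Detecting an extreme eigenvalue with a random vector is an idea used by Dixon [9], and Barvinok [10] compares the maximum of a polynomial on the sphere with its averages. The volume comparison in section 3.2 is of the kind used to count the points of a net [6].

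## 4 The factor $1-d_2/n$

Under the hypothesis of Theorem 1, the term $d_2/n$ is small enough to be absorbed in the error. Formulas (3) and (4) also justify the estimate (1) when $d_2/n$ is not small. The one extra ingredient is conditioning on $\mathcal Y_2$, which we take from [1, section 5].

**Theorem 2.** In the setting of Theorem 1, replace the hypothesis $n\ge c_1d_2$ by $r:=n-d_2\ge c_1d_1$. Then with probability at least $1-\mathrm e^{-c_2r}$,

$$\left|\sin^2\psi_k-\overline{\sin^2\psi_k}\right|\le\varepsilon\,\overline{\sin^2\psi_k}\qquad\text{for all }1\le k\le d_1. \tag{9}$$

*Proof.* Since $n>d_2$, almost surely $\mathbf\Phi$ is injective on $\mathcal X_1$ and on $\mathcal X_2$, so (4) holds. If $\mathcal X_1\subset\mathcal X_2$, all the angles vanish. Otherwise let $\mathbf U_0$ be an orthonormal basis matrix of the orthogonal projection of $\mathcal X_1$ onto $\mathcal X_2^\perp$. It has at most $d_1$ columns.

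The matrix $[\mathbf U_2,\mathbf U_0]$ has orthonormal columns, so $\mathbf\Phi\mathbf U_2$ and $\mathbf\Phi\mathbf U_0$ are independent and standard Gaussian. Condition on $\mathbf\Phi\mathbf U_2$, and let $\mathbf V\in\mathbb R^{n\times r}$ be an orthonormal basis matrix of $\mathcal Y_2^\perp$. Then $\mathbf G:=\sqrt{n/r}\,\mathbf V^{\mathrm T}\mathbf\Phi\mathbf U_0$ is standard Gaussian with $r$ rows. Every $\mathbf x\in\mathcal X_1$ has the form $\mathbf U_2\mathbf a+\mathbf U_0\mathbf b$, and

$$\min_{\mathbf z\in\mathcal X_2}\|\mathbf x-\mathbf z\|^2=\|\mathbf b\|^2,\qquad\min_{\mathbf z\in\mathcal X_2}\|\mathbf\Phi(\mathbf x-\mathbf z)\|^2=\|\mathbf V^{\mathrm T}\mathbf\Phi\mathbf x\|^2=\left(1-\frac{d_2}{n}\right)\|\mathbf G\mathbf b\|^2.$$

Apply Lemma 1 with $\delta=\varepsilon/4$ to $\mathbf G$ on its whole domain, under the conditioning, and to $\mathbf\Phi$ on $\mathcal X_1$, without it. The total failure probability is at most

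$$2\cdot3^{d_1}\mathrm e^{-2c_2r}\le\mathrm e^{3d_1-2c_2r}\le\mathrm e^{-c_2r}.$$

When both conclusions hold, comparing (3) with (4) gives (6) with $\overline{\sin^2\psi_k}$ in place of $\sin^2\theta_k$. This implies (9). □
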